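# Optimal Decomposition of Planar Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen showed that it is NP-hard to triangulate a graph with the Minimum Total Number of States (MTNS). We prove that the problem is NP-complete on planar moral graphs of maximum degree 3. This holds for binary variables and, for each fixed $q\ge 2$, when all variables take $q$ values. It follows that the problem is NP-hard on every graph class of unbounded treewidth that is closed under topological minors. On classes of bounded treewidth it can be solved in quasi-polynomial time.

## 1 Introduction

The junction tree method (Lauritzen and Spiegelhalter, 1988) triangulates the moral graph of a belief network and stores a table for each maximal clique. If every variable takes $q$ values, a clique $C$ needs $q^{|C|}$ entries. The MTNS criterion (Wen, 1990) asks for a triangulation that minimizes the sum of these numbers.

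Networks that describe maps, images or physical layouts are often planar, and planarity can make decomposition easier. For example, branchwidth is NP-hard in general but is computable in polynomial time on planar graphs (Seymour and Thomas, 1994). This raises two questions:

- Does planarity make MTNS decomposition tractable, perhaps together with a bound on the degree?
- For which natural classes of graphs is the problem hard?

The closest earlier results are the following.

1. Wen (1990) reduces the Elimination Degree Sequence problem to MTNS decomposition. His graphs consist of two large cliques and some edges between them.

2. Bodlaender and Fomin (2002) study the same objective as the cost of a tree decomposition. They prove NP-hardness on bipartite and cobipartite graphs. They also give polynomial algorithms for graphs of treewidth at most two, for cographs, and for graphs with polynomially many minimal separators.

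3. Li, Allison and Korb (2019) observe that Wen's graphs need not be moral graphs, and extend the hardness result to moral graphs. Their instances also contain large cliques.

4. Treewidth is NP-complete on cubic graphs (Bodlaender et al., 2025), and is NP-hard to approximate within any constant factor on cubic bipartite graphs (Bonnet, 2026). The widths in Bonnet's instances are polynomially large, so his gap also makes MTNS decomposition hard on cubic bipartite graphs. These instances are built from expanders.

5. For planar graphs, Kühn (2026) shows that treedepth is NP-hard under Turing reductions at maximum degree 3. He lists the complexity of planar treewidth as an open problem.

None of these reductions gives planar instances of MTNS decomposition, and we know of no earlier hardness result for it on any class that excludes a fixed minor.

In this paper we prove, by a many-one reduction, that MTNS decomposition is NP-complete on planar moral graphs of maximum degree 3 (Theorem 5.3). All variables may be binary, and no variable has more than two parents. We then show that, among classes closed under topological minors, exactly those of unbounded treewidth are NP-hard, unless NP has quasi-polynomial algorithms (Theorem 5.4).

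As in Wen's argument, we use the exponential weights to control a whole sequence of clique sizes. In our construction the largest cliques only force a series of binary choices. Much smaller cliques then test whether these choices solve a planar matching problem.

## 2 Belief Networks and Total States

Throughout, $q\ge2$ is a fixed integer and every variable takes $q$ values. Constants may depend on $q$.

**Definition 2.1:**

1. The *moral graph* of a directed acyclic graph is obtained by joining every two parents of a common child and dropping all directions.
2. For a graph $G$, $\mathrm{ts}(G)$ is the minimum of $\sum_C q^{|C|}$ over all chordal supergraphs of $G$ on the same vertices, where $C$ ranges over the maximal cliques.
3. A *tree decomposition* of $G$ is a tree with a *bag* $W\subseteq V(G)$ at each node. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *cost* of the decomposition is $\sum_W q^{|W|}$.

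We use two standard facts. The nodes whose bags meet a connected subgraph form a subtree. Pairwise intersecting subtrees of a tree have a common node (the Helly property).

**Lemma 2.1:** $\mathrm{ts}(G)$ is the minimum cost of a tree decomposition of $G$. If $G_0$ is a minor of $G$, then $\mathrm{ts}(G_0)\le\mathrm{ts}(G)$.

**Proof:** The maximal cliques of a chordal supergraph are the bags of a tree decomposition. Conversely, making every bag a clique gives a chordal supergraph in which every maximal clique is a bag. Deletions and contractions can be carried out in a tree decomposition without enlarging any bag. □

## 3 Basic Techniques: Layouts and Grids

It is convenient to work with a multigraph whose edges play the role of variables. The load defined below is a form of vertex congestion, which is also used to measure the cost of tensor network contraction (Markov and Shi, 2008).

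### 3.1 Layouts

**Definition 3.1:** Let $R$ be a connected loopless multigraph with two *terminals* $s,t$ and at least one other vertex. The other vertices are called *inner*. Write $\delta(S)$ for the set of edges with exactly one end in $S$.

1. A *layout* is an ordered partition $X_1,\dots,X_r$ of the inner vertices into nonempty *steps*. Step $i$ *places* $X_i$ at time $i$. The terminals $s$ and $t$ have times $0$ and $r+1$.
2. Put $S_i=\{s\}\cup X_1\cup\dots\cup X_i$. The *height* after step $i$ is $|\delta(S_i)|$. The *load* of step $i$ is $|\delta(S_{i-1})\cup\delta(S_i)|$.
3. The *cost* of the layout is the sum of $q^{\text{load}}$ over its steps. The minimum cost is $\mathrm{lc}(R)$.

An edge counts in the load of step $i$ exactly when its ends have times $a<b$ with $a\le i\le b$.

The *forward weight* of step $i$ is the number of edges from $X_i$ to vertices outside $S_i$. Its *backward weight* is the number of edges from $X_i$ to $S_{i-1}$. Thus

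$$\text{load}=\text{height before}+\text{forward weight}=\text{height after}+\text{backward weight}.\tag{1}$$

### 3.2 From Layouts to Belief Networks

Replacing vertices by grids is a familiar device in hardness proofs for treewidth; see Bodlaender et al. (2025). Here we need it to preserve the total cost up to a small additive error.

**Lemma 3.1:** Let $R$ have $m$ edges, with $m$ sufficiently large, and let it be drawn in the plane without crossings with $s,t$ on the outer face. Suppose $\deg t\le\deg s=h_0$, and put $K=m^4$. In polynomial time one can construct a directed acyclic graph, with at most two parents per vertex, whose moral graph $G$ is planar, has maximum degree 3, and satisfies

$$q^K\,\mathrm{lc}(R)\ \le\ \mathrm{ts}(G)\ \le\ q^K\bigl(\mathrm{lc}(R)+m^9q^{h_0}\bigr).$$

**Proof:** *Construction.* Add $K$ parallel edges $st$ in the outer face, obtaining $R^+$. Replace each vertex by a grid with one column for each incident edge, in the order given by the drawing. The grid has $m^2$ rows for an inner vertex and $2K$ rows for a terminal. For each edge of $R^+$, join the tops of its two columns by a *connector* edge. The two columns and the connector form the *strand* of that edge. The resulting graph $G_0$ is planar, and the strands are vertex-disjoint paths.

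Split each grid vertex into two adjacent vertices. One keeps the edges going up and left, and the other keeps those going down and right. Then replace every edge $e=uv$ by three new vertices and the arcs

$$u\to e',\qquad v\to e'',\qquad e'\to e^*,\qquad e''\to e^*.$$

This directed graph is acyclic. Its moral graph $G$ has a path $u\,e'e''v$ and a triangle $e'e''e^*$ in place of $e$. So $G$ is planar, has maximum degree 3, and has $G_0$ as a minor.

*Upper bound.* For a connector $e$, call $e'$ the *port* of the corresponding edge of $R^+$. Deleting all ports leaves one *piece* for each vertex of $R^+$. The inner pieces and the ports of the edges of $R$ have $O(m^3)\le K$ vertices in total.

Take an optimal layout of $R$. Form a path of bags in which the $i$th bag holds the ports of $\delta(S_{i-1})\cup\delta(S_i)$, taken in $R^+$. These bags cost $q^K\mathrm{lc}(R)$. Attach to the $i$th bag a leaf bag holding the pieces of the vertices in $X_i$ and the ports of all their edges. The leaf bags cost at most $mq^K$.

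For a terminal piece, mark the vertex $e'$ of each vertical grid edge and each connector. Sweep the grid row by row from the bottom, and each row from left to right. The bag for a grid vertex holds:

- the $O(1)$ vertices arising from it and its edges, going in the vertical directions only as far as the marked vertices;
- in each column to the left, the marked vertex just above the current row;
- in each column to the right, the marked vertex just below the current row, if there is one.

This is a path decomposition of the piece together with its ports. It has $O(K^2)$ bags of size at most $K+h_0+O(1)$, and its last bag contains all these ports. Attach the last bags for $s$ and $t$ to the two ends of the main path. We obtain a tree decomposition of $G$ of cost $q^K(\mathrm{lc}(R)+O(m^8)q^{h_0})$.

*Lower bound.* Take an optimal tree decomposition of $G_0$. Since $\mathrm{lc}(R)\le q^m$, Lemma 2.1 and the upper bound show that every bag has fewer than $K+m^2\le2K$ vertices.

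Some bag meets all columns of the grid of $s$. Otherwise, by the Helly property, two columns have disjoint subtrees. Every row meets both columns, so a bag between the two subtrees meets all $2K$ rows, which is impossible. Likewise, some bag meets all columns of the grid of $t$. Number the nodes on the tree path between these two bags $1,\dots,r$, starting at the bag for $s$. Every bag on this path meets all $K$ strands from $s$ to $t$.

Project each node of the tree to the nearest node of this path. The image of a subtree is an interval. If that interval has at least two nodes, or if the subtree meets the path, then the subtree contains the interval.

Let $v$ be an inner vertex, and suppose the subtrees of two of its columns had disjoint images. The image of each row would then contain a fixed edge of the path between these two images. A bag at that edge would meet all $m^2$ rows and also the $K$ strands from $s$ to $t$, which is impossible. Hence some node $\tau(v)\in\{1,\dots,r\}$ lies in the images of all columns of $v$.

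The nonempty fibres of $\tau$ form a layout of $R$. Put $\tau(s)=0$ and $\tau(t)=r+1$. If $uv$ is an edge of $R$ with $\tau(u)<\tau(v)$, its strand meets the bag of every path node $i$ with $\tau(u)\le i\le\tau(v)$. The strands are disjoint, so the bag of a nonempty fibre has size at least $K$ plus the load of that fibre. Therefore $\mathrm{ts}(G)\ge\mathrm{ts}(G_0)\ge q^K\mathrm{lc}(R)$. □

## 4 An Orientation Problem

Our starting point is *Planar Three-Dimensional Matching*.

**Instance:** Disjoint sets $W_1,W_2,W_3$ of equal size and a set of triples in $W_1\times W_2\times W_3$. The incidence graph of elements and triples is planar, and each element is in at most three triples.

**Question:** Is there a set of triples that contains every element exactly once?

This problem is NP-complete (Dyer and Frieze, 1986). We may assume that every element is in some triple.

**Definition 4.1:** Let $H$ be a graph with edge weights $d(e)\in\{1,2\}$ and integer demands $b(v)\ge0$. An orientation of $H$ is *valid* if the edges directed into each vertex $v$ have total weight $b(v)$.

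A *half-edge* is an edge together with one of its ends. When the half-edges are numbered, the half of an edge with the smaller number is its *left* half, and the other is its *right* half.

Property 3 below is a one-queue layout. That planar graphs have subdivisions with such layouts is due to Dujmović and Wood (2005).

**Lemma 4.1:** From an instance of Planar Three-Dimensional Matching one can compute in polynomial time such a graph $H$, with $n$ edges, and a numbering $1,\dots,2n$ of its half-edges, with these properties.

1. The instance has a solution if and only if $H$ has a valid orientation. Moreover, $\sum_v b(v)=\sum_e d(e)$.
2. All degrees are 1, 2 or 3. If $\deg v\ge2$, every edge at $v$ has weight at most $b(v)$.
3. The half-edges at each vertex are consecutive. The left halves list the edges in the same order as the right halves.
4. If $\deg v=3$ and the last half-edge at $v$ has weight 2, then all edges at $v$ have weight 2 and $b(v)$ is even.

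**Proof:** Start with the incidence graph. Edges at elements of $W_3$ get weight 2, and the other edges get weight 1. A triple has demand 2, an element of $W_1\cup W_2$ has demand 1, and an element $v\in W_3$ has demand $2(\deg v-1)$.

A triple meets its demand in exactly two ways. Either only its weight-2 edge points in, and we call the triple selected, or only its two weight-1 edges point in. An element then meets its demand exactly when one of its triples is selected. With $\mu$ triples, both sums in property 1 equal $4\mu$. So properties 1 and 2 hold. They are preserved when we subdivide an edge of weight $d$, giving weight $d$ to both parts and demand $d$ to the new vertex.

Compute a straight-line plane drawing with no horizontal edge. Suppose all three edges at a vertex leave upward. Move the vertex slightly along its middle edge, keep its old position as a bend of the left edge, and join the right edge to the new position through a slightly higher bend. Treat three downward edges symmetrically. Now every vertex of degree 3 has an upward edge and a downward edge.

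Draw a horizontal line through every vertex and bend, and subdivide the edges wherever they meet these lines. This gives $H$, in which every edge joins two consecutive lines. Order the vertices by line, from the bottom, and then from left to right. Order the edges in the same way, by the strip between lines in which they lie.

Number the half-edges vertex by vertex. At each vertex, list the downward half-edges as one group and the upward half-edges as another, each group in edge order. Since edges do not cross, property 3 holds whichever group comes first. At a triple both groups are nonempty, so we can arrange that the last half-edge has weight 1. This gives property 4. □

We next express validity by a sum of exponential and linear terms. Let $d_j$ be the weight of half-edge $j$. For an orientation $\sigma$, put $\lambda_j=1$ if the edge points into the vertex of half-edge $j$, and $\lambda_j=0$ otherwise. Let

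$$P_j=\sum_{i\le j}d_i\lambda_i,\qquad Q=q^5.$$

Suppose half-edge $j$ is at $v$, and let $A$ be the total demand of the vertices before $v$. Define $a_j$ and $c_j$ as follows.

| Position of $j$ at $v$ | $a_j$ | $\gamma_j$ | $c_j$ |
|---|---|---|---|
| last | $A+b(v)$ | not used | $1$ |
| first, but not last | $A+d_j$ | $d_j$ | $(Q^{\gamma_j}-1)/\gamma_j$ |
| second of three | $A+b(v)$ | $d_{j+1}$ | $(Q^{\gamma_j}-1)/\gamma_j$ |

Properties 1 and 2 give $0\le a_1\le\dots\le a_{2n}\le2n$. Also $qc_j$ is an integer and $c_j\le q^{10}/2$. Put

$$\ell_j=a_j-P_j,\qquad \psi_j=Q^{\ell_j}-1-c_j\ell_j.$$

**Lemma 4.2:** Let $M_1,\dots,M_{2n-1}$ be positive numbers with $M_{j+1}\le q^{-16}M_j$, and let $\Psi(\sigma)=\sum_{j=1}^{2n-1}M_j\psi_j$. If $\sigma$ is valid, then $\Psi(\sigma)=0$. Otherwise $\Psi(\sigma)\ge q^{-6}M_{2n-1}$.

**Proof:** If $j$ is last at its vertex, then $\psi_j=0$ for $\ell_j=0$, and $\psi_j\ge q^{-5}$ for every other integer $\ell_j$. If $j$ is not last, then $\psi_j=0$ for $\ell_j\in\{0,\gamma_j\}$. By convexity, $\psi_j$ can then be negative only when $\gamma_j=2$ and $\ell_j=1$, and in that case $\psi_j\ge-q^{10}/2$.

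If $v$ and all earlier vertices meet their demands, then $\ell_j=0$ for the last half-edge at $v$, and $\ell_j\in\{0,\gamma_j\}$ for the others. So $\Psi$ vanishes on valid orientations.

Otherwise let $v$ be the first vertex that misses its demand, and let $j^*$ be its last half-edge. By property 1, $v$ is not the last vertex, so $j^*<2n$. We have $\ell_{j^*}\ne0$.

No term before $j^*$ is negative:

- The terms of earlier vertices vanish.
- If $j<j^*$ is first at $v$, then $\ell_j\in\{0,\gamma_j\}$.
- If $j$ is second of three at $v$ and $\gamma_j=2$, then $\ell_j$ is even by property 4.

Since $\sum_{j>j^*}M_j\le2q^{-16}M_{j^*}$, we get $\Psi(\sigma)\ge(q^{-5}-q^{-6})M_{j^*}\ge q^{-6}M_{2n-1}$. □

## 5 Optimum Decomposition of Planar Belief Networks is NP-hard

The decision problem is the following.

**Instance:** A graph $G$ and an integer $\theta$ written in binary.

**Question:** Is $\mathrm{ts}(G)\le\theta$?

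Take $H$ from Lemma 4.1. We may assume that $n$ is large, since bounded instances can be solved directly. We first build a multigraph $R_0$ whose cheap layouts encode orientations of $H$. We then remove its crossings and apply Lemma 3.1.

Each edge of $H$ has two vertices called *pins* in $R_0$. In a first phase, a cheap layout must place exactly one pin of each pair, and this chooses an orientation. In a second phase, it removes the pins from the cut in half-edge order. The loads of this phase supply the terms $Q^{\ell_j}$ of $\Psi$. Additional vertices called *tolls* supply the linear terms.

### 5.1 The Multigraph

Put

$$\Gamma=3n+16,\qquad \Delta=8\Gamma n,\qquad U=100q\Gamma n.$$

Assign the edges of $H$ to *rounds* $1,\dots,n$ so that the left halves, in increasing order, belong to rounds $n,n-1,\dots,1$. By Lemma 4.1 the right halves do so too. Write $k(j)$ for the round of half-edge $j$, and $\bar j$ for the other half of the same edge.

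The inner vertices of $R_0$ are:

- a *pin* $x_j$ and an *eraser* $z_j$ for each half-edge $j$;
- a *gate* $g_k$ for each round $k$, where we also write $z_0=g_n$;
- for each pin a set of *tolls*, each toll $p$ having an integer parameter $\omega(p)$. These are specified below.

The edges come in parallel bundles. The following bundles are called *links*:

- *triggers* of $\Gamma$ edges, from $g_{k-1}$ to $g_k$ and to both pins of round $k$ for $2\le k\le n$, and from $z_{j-1}$ to $z_j$ for $1\le j\le2n$;
- two edges between each pin and the gate of its round;
- one edge between each toll and its pin.

The direction of a trigger is only terminology. The remaining bundles are *vertical*. They form the *columns* $s\,x_j\,z_j\,t$, $\ s\,g_k\,t$ and $s\,p\,t$. Their multiplicities are given below, where $[\cdot]$ is 1 if the condition holds and 0 otherwise.

| Bundle | Number of edges |
|---|---|
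| $x_jz_j$ | $U-3k(j)-2$ |
| $sx_j$ | chosen so that $x_j$ has $U-3k(j)-2+5d_j$ edges in total not going to $z_j$ |
| $z_jt$ | $U-3n-3-\Gamma[j<2n]$ |
| $sg_k$ | $U-2-\Gamma[k>1]+\Delta[k=n]$ |
| $g_kt$ | $U-3k-3-\Gamma-2\Gamma[k<n]$ |
| $sp$ | $\omega(p)$ |
| $pt$ | $\omega(p)-1$ |

Let $h_0=\deg s$.

**Definition 5.1:** For an orientation $\sigma$ of $H$, the pin $x_j$ is *chosen* if $\lambda_j=0$. Exactly one pin of each round is chosen. The *canonical layout* of $\sigma$ proceeds as follows.

1. For $k=1,\dots,n$, place the tolls of the chosen pin of round $k$ one at a time, then that pin, then $g_k$.
2. Place all remaining tolls one at a time.
3. For $j=1,\dots,2n$, place $\{z_j\}$ if $x_j$ is chosen, and $\{x_j,z_j\}$ otherwise. This is the $j$th *eraser step*.

In any layout, a step is *minor* if it contains only tolls, and *major* otherwise.

The steps of a canonical layout have these weights.

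| Step | Forward weight | Backward weight |
|---|---|---|
| toll $p$ | $\omega(p)$ | $\omega(p)$ |
| chosen pin $x_j$ of round $k$ | $U-3k$ | $U-3k-4+5d_j$ |
| gate $g_k$ | $U-3k-1$ | $U+\Delta[k=n]$ |
| $j$th eraser step | $U-3n-3$ | $U-3k(j)-2+\Gamma+5d_j\lambda_j$ |

By (1), placing a toll before its pin leaves the height unchanged, and every canonical major step lowers the height. In particular, all canonical heights are at most $h_0$, and $\deg t\le h_0$. Also by (1), the load of each canonical major step is at least 2 less than that of the preceding major step.

The two pins of a round have the same $d_j$. Hence the heights and major loads in part 1 do not depend on $\sigma$. Let $\eta_k$ be the height at the start of round $k$, and let $L$ be the load of $g_n$. Writing $d^{(k)}$ for the weight of the edge of round $k$, we have

$$L=h_0+U-\sum_{k=1}^n\bigl(3k+5d^{(k)}-3\bigr)\ge h_0+U-\Gamma n,\qquad L\le\eta_n+U.\tag{2}$$

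For $0\le j<2n$, eraser step $j+1$ has load $B_j-5P_j$, where $P_0=0$ and

$$B_0=L-\Delta-3n-3,\qquad B_j=B_{j-1}-\Gamma-3(n-k(j))-1.$$

The differences between $h_0$, the $\eta_k$, $L$ and the $B_j$ do not depend on the tolls. We may therefore use them to define the tolls.

Put

$$M_j=q^{B_j-5a_j}\quad(1\le j<2n),\qquad \varepsilon=q^{B_0-6\Gamma n},\qquad T_i=d_i\sum_{j=i}^{2n-1}c_jM_j\quad(1\le i\le2n).$$

Since $\Gamma\le B_{j-1}-B_j\le2\Gamma$ and the $a_j$ are nondecreasing and at most $2n$, we have

$$M_{j+1}\le q^{-16}M_j,\qquad M_j\ge q^6\varepsilon,\qquad \sum_iT_i\le2n\,q^{B_0+10}\le q^{B_0+\Gamma}\le q^{L-1}.\tag{3}$$

Each $T_i$ is an integer multiple of $\varepsilon$. Write it in base $q$ as a sum of powers $q^e$, using each exponent at most $q-1$ times. The exponents satisfy $B_0-6\Gamma n\le e\le B_0+\Gamma$. For each summand $q^e$, give the pin $x_{\bar i}$ a toll with

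$$\omega=e-\eta_{k(i)}.$$

This parameter depends only on the differences mentioned above. The pin $x_{\bar i}$ is chosen exactly when $\lambda_i=1$, and its tolls then cost exactly $T_i$ in the canonical layout.

By (2), we have $U-16\Gamma n\le\omega\le U$, and each pin has at most $8q\Gamma n$ tolls. Consequently,

$$\text{every vertical bundle has between }0.8U\text{ and }1.1U\text{ edges},\qquad \varepsilon\ge q^{h_0+0.8U}.\tag{4}$$

In particular, $R_0$ is well defined and can be constructed in polynomial time.

Let $\Phi(\sigma)$ be the canonical cost of the major steps and of the tolls of chosen pins. Let $C_1$ be the cost of the major steps in part 1. Using $\sum_i\lambda_iT_i=\sum_jc_jM_jP_j$ and $P_j=a_j-\ell_j$, we obtain

$$\Phi(\sigma)=C_1+q^{B_0}+\sum_{j=1}^{2n-1}M_j\bigl(Q^{\ell_j}+c_jP_j\bigr)=\Phi^*+\Psi(\sigma).\tag{5}$$

Here

$$\Phi^*=C_1+q^{B_0}+\sum_{j=1}^{2n-1}M_j(1+c_ja_j)$$

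is an integer that does not depend on $\sigma$ and can be computed in polynomial time.

The tolls in part 2 are placed at a height that is at least $\Delta$ below every $\eta_k$. By (3), they cost at most $q^{B_0+\Gamma-\Delta}\le\varepsilon/8$. Thus

$$\text{the canonical layout of }\sigma\text{ costs at most }\Phi(\sigma)+\varepsilon/8.\tag{6}$$

### 5.2 A Lower Bound for All Layouts

**Lemma 5.1:** $\mathrm{lc}(R_0)\ge\min_\sigma\Phi(\sigma)$.

**Proof:** Fix any layout. Call an initial sequence of its major steps *regular* if both of the following hold:

- it is an initial sequence of the major steps of some canonical layout;
- every toll of every pin in it has been placed in an earlier minor step.

Take the longest regular sequence, and a canonical layout, of an orientation $\sigma$, that extends it.

Up to the next major step, every toll is placed before its pin. So the heights are the canonical ones, and the regular steps have their canonical loads. The tolls of a pin chosen in round $k$ have been placed at heights at least $\eta_k$. A minor step at height $h$ containing $p_1,\dots,p_r$ costs

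$$q^{h+\sum_i\omega(p_i)}\ge\sum_iq^{h+\omega(p_i)}.$$

The layout has therefore paid at least the part of $\Phi(\sigma)$ that belongs to the regular steps and to the tolls of the pins chosen in them. If all major steps are regular, we are done.

Otherwise let $X$ be the next major step, and let $S$ be the set placed before it, including $s$. Let $\varphi<U$ be the forward weight of the next canonical major step. We claim that $X$ has forward weight greater than $\varphi$.

The set $S$ meets every column in an initial segment. If $X$ meets two columns, its forward weight is at least $1.6U$ by (4). The same holds if $X=\{z_j\}$ and $x_j\notin S$.

So suppose that $X$ lies in one column and is not of this form. If $X$ receives a trigger from a vertex outside $S$, its forward weight is at least $U-3n-3+\Gamma>U$. The remaining possibilities are as follows.

- *Round $k$ is in progress.* Then $X$ is a single vertex: an unchosen pin of an earlier round, a pin of round $k$, or $g_k$.
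  - An unchosen pin of an earlier round has forward weight at least $U-3k+1$.
  - A pin of round $k$ has forward weight $U-3k$ plus the number of its unplaced tolls.
  - The gate has forward weight $U-3k+1$ if no pin of round $k$ is in $S$, and $U-3k-1$ if one is.

  Here $\varphi=U-3k$ before a pin of round $k$ is placed, and $\varphi=U-3k-1$ afterwards.

- *The $j$th eraser step is next.* Here $\varphi=U-3n-3$. Either $X$ is a single unchosen pin, with forward weight at least $U-3n-2$, or $X$ is the $j$th eraser step. In the latter case its forward weight is $\varphi$ plus the number of unplaced tolls of $x_j$.

In every case, forward weight at most $\varphi$ would make the sequence extended by $X$ regular. This proves the claim.

Let $\Lambda$ be the load of the next canonical major step. By the claim and (1), $X$ costs at least $q^{\Lambda+1}$. Canonical major loads fall by at least 2 at each step, so the remaining major steps contribute at most $\frac43q^\Lambda$ to $\Phi(\sigma)$. If some pin has still to be chosen, then $\Lambda\ge L$, and by (3) the remaining tolls contribute at most $\frac12q^\Lambda$. Since $\frac43+\frac12<q$, the cost of $X$ exceeds the whole unpaid part of $\Phi(\sigma)$. □

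### 5.3 Removing the Crossings

We replace each crossing by a vertex of degree 4. The difficulty is to find a single drawing in which these vertices are cheap to place for every $\sigma$.

**Lemma 5.2:** In polynomial time one can construct a plane multigraph $R$, with $s,t$ on the outer face and with the same terminal degrees as $R_0$. If $m$ is its number of edges, then

$$\min_\sigma\Phi(\sigma)\ \le\ \mathrm{lc}(R)\ \le\ \min_\sigma\Phi(\sigma)+\varepsilon/8+m\,q^{h_0+2}.$$

**Proof:** *The drawing.* Draw the columns vertically, with $s$ below and $t$ above. From left to right, take the columns of

$$\text{the left pins of rounds }1,\dots,n;\qquad g_1,\dots,g_n;\qquad\text{the right pins of rounds }n,\dots,1.$$

Insert the columns of the tolls of each pin immediately beside that pin, on the side away from the gates.

Draw every link horizontally in a row of its own. From the bottom, the rows are as follows. For each round $k=1,\dots,n$ in turn, take:

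1. if $k>1$, the triggers from $g_{k-1}$ to the two pins of round $k$, and then the trigger to $g_k$;
2. the toll links of these two pins, for each pin starting with its nearest toll;
3. the two links between these pins and $g_k$.

Above all these rows come the links $z_0z_1,z_1z_2,\dots,z_{2n-1}z_{2n}$.

Draw each inner vertex as a vertical bar in its column, reaching from its lowest link to its highest. Draw parallel edges close together. The links pass other columns in the following ways only.

- **(a)** A toll link passes above the bars of nearer tolls of the same pin.
- **(b)** Any other link of round $k$ passes below the bars of pins, tolls and gates of later rounds, or above the bars of earlier gates. A trigger to a pin may also pass below the bar of $g_k$.
- **(c)** The link $z_{j-1}z_j$ passes above the bars of gates, of erasers $z_i$ with $i\le j-2$, and, if $j\ge2$, of tolls.

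For (c), recall that on either side a pin nearer the gates has a smaller index. In particular, $x_1$ is the left pin nearest the gates.

Thus no link passes through a bar or crosses a bundle $x_jz_j$. Replace every crossing of two edges by a new vertex, and shrink the bars to points. This gives $R$. The edges of $R_0$ become edge-disjoint paths in $R$.

*Lower bound.* Restrict a layout of $R$ to the vertices of $R_0$, and discard empty steps. If an edge of $R_0$ counts in the load of a step, so does some edge of its path in the original layout. Hence $\mathrm{lc}(R)\ge\mathrm{lc}(R_0)$, and Lemma 5.1 applies.

*Upper bound.* Take the canonical layout of any $\sigma$, placing the tolls of each pin nearest first. The *slot* of a link is the step that places its earlier end. Insert the crossing vertices of each link, one per step, directly after its slot. Links with the same slot, and the parallel edges of one link, are treated from bottom to top. Along each edge we proceed from the earlier end to the later end.

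Times are then strictly monotone along the path of each link edge. They also increase upward along each subdivided vertical edge, for two reasons.

- By (a)–(c), a crossing below the bars of a column is placed before the vertices of that column. A crossing above the bars is placed after them.
- Links that cross a common column are treated from bottom to top. For links other than toll links, the slots are nondecreasing from bottom to top. The only possible exception is the pair of pin–gate links of one round, and these cross no common column. Toll links that cross a common column belong to one pin and are treated nearest first. The only other links crossing that column above its bar are the links $z_{j-1}z_j$ with $j\ge2$, which are higher and later.

The edges $x_jz_j$ are not subdivided. It follows that each original step keeps its load. When a crossing vertex is placed, each edge in the current cut of $R_0$ contributes one edge to the load, except that the two edges through this vertex contribute two each. That load is therefore at most $h_0+2$. There are at most $m$ crossing vertices, so (6) gives the bound. □

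### 5.4 The Main Theorem

**Theorem 5.3:** For every fixed $q\ge2$, deciding whether $\mathrm{ts}(G)\le\theta$ is NP-complete on planar graphs of maximum degree 3. This remains true when $G$ is given as the moral graph of a belief network in which every variable has at most two parents.

**Proof:** A chordal supergraph is a certificate, since its maximal cliques can be listed in polynomial time. So the problem is in NP.

Given an instance of Planar Three-Dimensional Matching, construct $H$, $R_0$ and $R$ as above. Apply Lemma 3.1 to $R$ to obtain $G$ and $K$, and put

$$\theta=q^K(\Phi^*+\varepsilon)-1.$$

The construction takes polynomial time, and $\theta$ has polynomially many digits.

If the instance has no solution, no orientation of $H$ is valid. Lemma 4.2, (3) and (5) give $\Phi(\sigma)\ge\Phi^*+\varepsilon$ for every $\sigma$. By Lemmas 5.2 and 3.1, $\mathrm{ts}(G)>\theta$.

If the instance has a solution, some $\sigma$ has $\Phi(\sigma)=\Phi^*$. The same two lemmas give

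$$\mathrm{ts}(G)\le q^K\bigl(\Phi^*+\varepsilon/8+(mq^2+m^9)q^{h_0}\bigr).$$

Here $m$ is polynomial in $n$, while $\varepsilon\ge q^{h_0+0.8U}$ by (4) and $U\ge n^2$. For large $n$, the right side is at most $q^K(\Phi^*+\varepsilon/2)\le\theta$. □

The degree bound cannot be lowered, since a graph of maximum degree 2 consists of paths and cycles. The next theorem shows that the result is also sharp among classes closed under topological minors, which include all minor-closed classes. Its second part is a routine dynamic program in the style of Arnborg, Corneil and Proskurowski (1987) and Bodlaender and Fomin (2002).

**Theorem 5.4:** Fix $q\ge2$ and a graph class $\mathcal C$ closed under topological minors.

1. If $\mathcal C$ has unbounded treewidth, computing $\mathrm{ts}$ on $\mathcal C$ is NP-hard.
2. If $\mathcal C$ has bounded treewidth, $\mathrm{ts}$ can be computed on the $\nu$-vertex graphs in $\mathcal C$ in time $\nu^{O(\log\nu)}$.

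**Proof:** Every planar graph is a minor of all graphs of sufficiently large treewidth (Robertson and Seymour, 1986). A minor of maximum degree 3 is a topological minor. So in case 1, $\mathcal C$ contains every planar graph of maximum degree 3, and Theorem 5.3 applies.

In case 2, let the treewidth be at most $w$. Then $\mathrm{ts}(G)\le\nu q^{w+1}$, so all bags of an optimal decomposition have size at most $\beta=w+1+\log_q\nu$.

For a connected vertex set $C$, let $\partial C$ be its set of neighbors outside $C$. There are $\nu^{O(\beta)}$ such sets with $|\partial C|\le\beta$, since each is a component of $G-\partial C$. Let $F(C)$ be the least cost of a tree decomposition of $G[C\cup\partial C]$ that has all bags of size at most $\beta$ and has some bag containing $\partial C$. We allow $F(C)=\infty$. Then

$$F(C)=\min_B\Bigl(q^{|B|}+\sum_{C'}F(C')\Bigr),$$

where $\partial C\subsetneq B\subseteq C\cup\partial C$, $|B|\le\beta$, and $C'$ ranges over the components of $G[C\setminus B]$.

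The inequality $\le$ follows by attaching decompositions for the sets $C'$ to the bag $B$.

For the converse, take an optimal decomposition. Start at a bag containing $\partial C$, and move to the nearest bag $B$ that meets $C$. It still contains $\partial C$, because each vertex of $\partial C$ has a neighbor in $C$. For each $C'$, keep the bags that meet $C'$ and intersect them with $C'\cup\partial C'$. The kept bag nearest to $B$ contains $\partial C'$, so this is an admissible decomposition for $C'$. A bag $W$ that meets $r\ge1$ components yields $r$ bags of size at most $|W|-r+1$. Since $rq^{1-r}\le1$, the total cost does not increase.

The same splitting argument shows that $\mathrm{ts}(G)$ is the sum of $F(C)$ over the components $C$ of $G$. Evaluating the recurrence in order of increasing $|C|$ takes time $\nu^{O(\beta)}$. □

## 6 Conclusions

Minimizing the total number of states is NP-complete for binary belief networks whose moral graphs are planar and have maximum degree 3. Among classes closed under topological minors, the problem is NP-hard precisely on those of unbounded treewidth, unless NP has quasi-polynomial algorithms.

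The reduction separates its two cases by terms far smaller than the largest clique table. It therefore concerns exact optimization. It gives no constant-factor inapproximability on planar networks, and it does not decide the complexity of planar treewidth.
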